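\documentclass[11pt,oneside]{amsart}
\usepackage{geometry,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\MM}{\mathcal M(S)^N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\tmu}{\tilde{\boldsymbol\mu}}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bg}{\mathbf g}
\newcommand{\mm}{\mathbf m}
\newcommand{\bu}{\mathbf u}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title[Supports of TV-regularized minimizers for almost all data]{Supports of TV-regularized minimizers and of their discretizations, for almost all data}
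\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract.} We study least squares problems for vector measures with a total variation penalty. For almost all data, some minimizer charges the whole set where the dual constraint is saturated; the operator need not be injective, and the spaces may have infinite dimension. For inverse potential problems on an arbitrary compact set, we deduce that the supports of discrete minimizers converge in the Hausdorff distance like the square root of the mesh, for almost all data. This rate is optimal.}

\section{Notation and preliminaries}

Throughout, $S\subset\R^N$ is compact and $\MM$ is the space of $\R^N$-valued measures on $S$, normed by the total variation $\|\cdot\|_{TV}$. We fix $\lambda>0$, a separable real Hilbert space $\HH$, and a linear map $A:\MM\to\HH$ that sends weak-star convergent sequences to norm convergent ones. Its adjoint $A^*$ takes values in $C(S)^N$. Given $f\in\HH$, we minimize
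\begin{equation}\label{crit}
\|f-A\bmu\|^2+\lambda\|\bmu\|_{TV}
\end{equation}
over a weak-star closed subspace $V\subset\MM$.

The continuous problem is the case $V=\MM$. Its discretizations use the \emph{GSM spaces} of Baratchart, Hardin and Villalobos Guill\'en \cite{BHV}. Such a space consists of all sums $\sum_{k\in I}\mm_k\nu_k$ with $\mm_k\in\R^N$ and $\sum|\mm_k|<\infty$, where $\{\nu_k\}_{k\in I}$ is a countable family of mutually singular probability measures. We assume GSM spaces to be weak-star closed, which is automatic for finite $I$. We say that $V$ has \emph{mesh at most $h$} if $S$ has a Borel partition $\{E_k\}$ with $\nu_k(E_k)=1$ and $\diam E_k\le h$.

The \emph{certificate} $\bg=A^*(f-A\bmu)$ is the same for all minimizers $\bmu$ in $V$. The \emph{saturation set} is
\[
L=\{x\in S:|\bg(x)|=\lambda/2\}\qquad\text{or}\qquad
L=\Big\{k\in I:\Big|\int\bg\,d\nu_k\Big|=\lambda/2\Big\},
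\]
in the continuous and GSM cases respectively. It contains $\supp\bmu$, respectively $\{k:\mm_k\ne0\}$; see \cite{BP,BHV}.

Theorem 5.1 of \cite{BHV} states that the last inclusion is an equality for a dense set of pairs $(f,\lambda)$, if $I$ is finite and $A$ is injective on $V$. For the continuous problem, \cite[Lemma 5.3]{BHV} gives equality for a dense set of noiseless data. Equality matters because Hausdorff limits of discrete supports are only known to lie between $\supp\bmu$ and $L$ \cite[Proposition 5.4]{BHV}. The convergence results of that paper come without rates.

We replace density by prevalence. A Borel set $B\subset\HH$ is \emph{shy} if some Borel probability measure vanishes on all its translates, and a property is \emph{prevalent} if it holds outside a shy set. Countable unions of shy sets are shy, their complements are dense, and in finite dimension shy means Lebesgue null \cite{Ch,HSY}. We prove the following, for every fixed $\lambda$.
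\begin{itemize}[leftmargin=2em]
\item For every $A$, every GSM space and prevalent $f$, some minimizer charges all of $L$. The same is true of the continuous problem, for prevalent $f$ if the kernel of $A$ is smooth, and almost surely in white noise if it is H\"older continuous (Theorem \ref{support}).
\item For the inverse potential problem on any compact $S$ and prevalent $f$, the minimizer is unique, it is a finite sum of dipoles, and $\lambda/2-|\bg|$ grows at least quadratically away from its support (Theorem \ref{regular}).
\item For these $f$, the minimizers in GSM spaces of mesh $h$ converge at the rate $h^{1/2}$, and so do their supports (Theorem \ref{rate}). The exponent $1/2$ cannot be improved (Proposition \ref{sharp}).
\end{itemize}

In finite dimension, the first statement follows from a theorem of Drusvyatskiy and Lewis \cite{DL}, which rests on Larman's theorem on the faces of a convex body \cite{La}. Our main tool, Theorem \ref{larman}, is an infinite-dimensional counterpart of their result. Uniqueness for all data was proved in \cite{BHV2} when $S$ is slender, a condition that excludes solid samples. Finiteness of $L$, the equality $L=\supp\bmu$ and quadratic growth are the usual hypotheses in the analysis of sparse recovery and of grid methods, typically at interior points of $S$; see \cite{DP,DP2,FGW,WW}. Here they are conclusions, and nothing is assumed on the shape of $S$.

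\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\emph{The potential operator.} Let $N\ge2$, let $v\in\R^N$ be a unit vector, and let $\rho$ be a finite positive measure whose support $Q$ is compact and disjoint from $S$. With $\mathcal G$ the Newton kernel, $\Delta\mathcal G=\delta_0$, put
\[
\HH=L^2(Q,\rho),\qquad A\bmu=(\partial_v\mathcal G*\operatorname{div}\bmu)|_Q .
\]
For $N=3$ this is, up to a constant, one component of the field of the magnetization $\bmu$. We have $A^*q=\nabla U_q|_S$, where
\[
U_q(x)=-\int(\partial_v\mathcal G)(x'-x)\,q(x')\,d\rho(x')
\]
is harmonic off $Q$. We always assume the following.

\smallskip
(U) \emph{A function which is harmonic outside a finite subset of $S$, tends to zero at infinity and vanishes on $Q$ is identically zero.}

\smallskip
By analyticity and the maximum principle, (U) holds if $Q$ contains a relatively open piece of a hyperplane having $S$ strictly on one side, or of a sphere enclosing $S$.}}

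\section{Gaussian data and negligible sets}

White noise does not belong to $\HH$, so we enlarge the space of data. The set
\[
D=\{A\bnu:\bnu\in V,\ \|\bnu\|_{TV}\le1\}
\]
is compact and convex in $\HH$. Each $f\in\HH$ defines a function $\langle f,\cdot\rangle$ on $D$, again denoted by $f$. Let $Y$ be the closure of these functions in $C(D)$. This is a separable Banach space. Each $y\in Y$ extends linearly to $AV=\spn D$, and $|y(A\bnu)|\le\|y\|_Y\|\bnu\|_{TV}$. When $V=\MM$, the adjoint $A^*$ extends to an isometry of $Y$ into $C(S)^N$, and data in $Y$ restrict to data for every smaller space.

A \emph{noise} is a series $w=\sum_is_i\xi_ie_i$ that converges almost surely in $Y$. Here $(e_i)$ is a finite or infinite orthonormal family in $\HH$, the $s_i>0$ are bounded, and the $\xi_i$ are independent standard normal variables. The noise is \emph{adapted} to a compact convex set $K\subset D$ if the closed span of the $e_i$ contains $K$ and, almost surely,
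\[
Z(z)=\sum_is_i^{-1}\xi_i\langle e_i,z\rangle
\]
converges uniformly on $K$. It is \emph{admissible} if it is adapted to $D$ and $(e_i)$ is a basis of $\HH$.

We call $B\subset Y$ \emph{negligible} if, for each admissible $w$, it lies in a Borel set $B'$ such that $\PP(f_0+w\in B')=0$ for all $f_0\in\HH$. The next lemma gives this notion its content. By the \emph{kernel} of $A$ we mean the map sending $x\in S$ to the operator $\mm\mapsto A(\mm\delta_x)$.

\begin{lemma}\label{noise}
If the kernel is H\"older continuous, then white noise, that is $s_i\equiv\sigma>0$ in any basis, is admissible. If the kernel extends to a $C^\infty$ map near $S$, then some admissible noise takes values in $\HH$. In that case, a property that holds outside a negligible set is prevalent in $\HH$.
\end{lemma}

\begin{proof}
In the first case the Gaussian field $\sum\xi_iA^*e_i(x)$ is H\"older continuous in quadratic mean. It has a continuous version by Dudley's theorem, and the series converges uniformly by the It\^o--Nisio theorem \cite[Theorems 11.17 and 2.4]{LT}.

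In the second case, cut off the kernel and view it on a large torus. Then $A^*$ is an operator $R$ followed by restriction to $S$, where $R$ maps $\HH$ boundedly into every Sobolev space $W^{r,2}$. Fix $r_0>N/2$. The embedding $W^{r,2}\to W^{r_0,2}$ has singular values $O(i^{-(r-r_0)/N})$, so those of $R:\HH\to W^{r_0,2}$ decay faster than any power. Let $(e_i)$ consist of singular vectors and of a basis of $\ker R$. Then $\alpha_i=\|A^*e_i\|_\infty$ satisfies $\sum\alpha_i^{2/3}<\infty$. With $s_i=\alpha_i^{1/3}+2^{-i}$ we get $\sum s_i^2<\infty$ and $\sum\alpha_i/s_i<\infty$, as required. The law of this noise witnesses shyness.
\end{proof}

Both cases apply to the potential operator. Given a noise, we write
\[
\langle z,z'\rangle_s=\sum_is_i^{-2}\langle z,e_i\rangle\langle z',e_i\rangle,\qquad |z|_s^2=\langle z,z\rangle_s .
\]

\begin{lemma}\label{split}
Let $w$ be adapted to $K$. Then $\beta=\sup_{z\in K}|z|_s$ is finite. If $E$ is spanned by finitely many points of $K$, then $w=w'+\zeta$, where $\zeta$ is a standard Gaussian vector of $(E,\langle\cdot,\cdot\rangle_s)$, $w'\in Y$ is independent of $\zeta$, and $\langle\zeta,z\rangle_s=Z(z)$ for $z\in E$.
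\end{lemma}

\begin{proof}
The normal variables $Z(z)$, $z\in K$, are dominated by a single finite random variable, so their variances $|z|_s^2$ are bounded. Take an orthonormal basis $(u_l)$ of $(E,\langle\cdot,\cdot\rangle_s)$ and set $\zeta=\sum Z(u_l)u_l$. For $z\in D$, both $w(z)$ and $\langle\zeta,z\rangle$ have covariance $\langle u_l,z\rangle$ with $Z(u_l)$. Thus $w-\zeta$ and $\zeta$ are jointly Gaussian and uncorrelated, hence independent.
\end{proof}

\section{Critical point equations and the saturation set}

For $y\in Y$ and $\bmu\in V$, put
\[
F_y(\bmu)=-2y(A\bmu)+\|A\bmu\|^2+\lambda\|\bmu\|_{TV}.
\]
When $y=f\in\HH$, this differs from \eqref{crit} by a constant. We first extend the optimality conditions of \cite[Theorem 3.1]{BHV} to $Y$.

\begin{lemma}\label{basic}
The functional $F_y$ attains its minimum on $V$, and $\bmu\in V$ is a minimizer if and only if
\begin{equation}\label{CP}
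\|y-A\bmu\|_Y\le\lambda/2,\qquad (y-A\bmu)(A\bmu)=\tfrac\lambda2\|\bmu\|_{TV}.
\end{equation}
All minimizers have the same image $a(y)=A\bmu$. The map $a:Y\to\HH$ is continuous, and
\begin{equation}\label{firm}
\|a(y+\eta)-a(y)\|^2\le\langle\eta,a(y+\eta)-a(y)\rangle,\qquad\eta\in\HH.
\end{equation}
\end{lemma}

\begin{proof}
If $f\in\HH$ and $\|y-f\|_Y\le\lambda/4$, then
\begin{equation}\label{coerc}
F_y(\bmu)\ge-\|f\|^2+\tfrac\lambda2\|\bmu\|_{TV}.
\end{equation}
So minimizers exist, by weak-star lower semicontinuity, and their norms are locally bounded in $y$. Comparing a minimizer $\bmu$ with $\bmu+t\bnu$ and with $(1\pm t)\bmu$ as $t\downarrow0$ gives \eqref{CP}. Conversely, \eqref{CP} implies for $\bnu\in V$ that
\begin{equation}\label{gap}
F_y(\bnu)-F_y(\bmu)=\|A(\bnu-\bmu)\|^2+\big[\lambda\|\bnu\|_{TV}-2(y-A\bmu)(A\bnu)\big],
\end{equation}
with a nonnegative bracket. Hence $\bmu$ is a minimizer and $A\bmu$ is unique.

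Write $a=a(y)$ and $a'=a(y')$. By \eqref{CP}, $\big((y-a)-(y'-a')\big)(a-a')\ge0$, that is, $\|a-a'\|^2\le(y-y')(a-a')$. This gives \eqref{firm} and, with the local bound on minimizers, continuity.
\end{proof}

Set
\[
p(y)=y-a(y),\qquad\Gamma(y)=\{z\in D:p(y)(z)=\lambda/2\}.
\]
The graph of $\Gamma$ is closed in $Y\times D$. Call $\bnu\in V$ \emph{aligned} if $p(y)(A\bnu)=\frac\lambda2\|\bnu\|_{TV}$. Since $\|p(y)\|_Y\le\lambda/2$, a finite or absolutely convergent sum of aligned measures is aligned, and the norms add. The total variation measures therefore add as well. The image under $A$ of the aligned measures is the convex cone
\[
\mathcal C(y)=\{0\}\cup\{tz:t>0,\ z\in\Gamma(y)\}.
\]
By \eqref{CP}, the minimizers are the aligned measures with image $a(y)$, and
\begin{equation}\label{ray}
a(y+z)=a(y)+z,\qquad p(y+z)=p(y)\qquad\text{for }z\in\mathcal C(y).
\end{equation}

Property \eqref{ray} is behind the density argument in \cite[Lemma 5.3]{BHV}. It does not by itself give a statement about measure, because $\Gamma(y)$ varies irregularly with $y$. We shall approximate the displacement in \eqref{ray} by maps that move data along a finite-dimensional space and do not decrease volume there. Volume comparisons along the faces of a convex function were used in finite dimension by Caravenna and Daneri \cite{CD}.

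\begin{theorem}\label{larman}
Let $K\subset D$ be compact and convex. Let $B_K$ be the set of $y\in Y$ such that $\Gamma(y)\cap K\ne\emptyset$ and
\[
a(y)-tz\notin\mathcal C(y)\qquad\text{for all }t>0\text{ and }z\in\Gamma(y)\cap K.
\]
Then $B_K$ is a Borel set, and $\PP(f_0+w\in B_K)=0$ for every $f_0\in\HH$ and every noise $w$ adapted to $K$.
\end{theorem}

\begin{proof}
The set where $\Gamma(y)\cap K\neq\emptyset$ is closed. So is, for each $n$, the set where $a(y)=tz+t'z'$ for some $z\in\Gamma(y)\cap K$, $z'\in\Gamma(y)$, $t\in[1/n,n]$ and $t'\in[0,n]$. Hence $B_K$ is Borel. By inner regularity it suffices to treat a compact set $B\subset B_K$.

Let $(z_l)$ be dense in $K$. For $q\in Y$ define
\[
G_n(q)=\frac{\sum_{l\le n}e^{nq(z_l)}z_l}{\sum_{l\le n}e^{nq(z_l)}}\in K.
\]
A probability vector of length $n$ has entropy at most $\log n$, whence
\begin{equation}\label{soft}
q(G_n(q))\ge\max_{l\le n}q(z_l)-\frac{\log n}n.
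\end{equation}
Fix $t>0$ and consider the continuous map $T_n(y)=y+tG_n(p(y))$.

\smallskip
\emph{Step 1: $T_n(B)\cap B=\emptyset$ for large $n$.} Otherwise there are, along a subsequence, points $y_n\in B$ with $T_n(y_n)\in B$, $y_n\to y\in B$ and $G_n(p(y_n))\to z\in K$. By \eqref{soft}, $p(y)(z)=\max_Kp(y)=\lambda/2$, so $z\in\Gamma(y)\cap K$. Moreover $y+tz\in B$. But by \eqref{ray}, $\Gamma$ and $\mathcal C$ are the same at $y+tz$ as at $y$, and $a(y+tz)-tz=a(y)\in\mathcal C(y)$. This contradicts $y+tz\in B_K$.

\smallskip
\emph{Step 2: $T_n$ does not decrease volume along $E=\spn(z_1,\dots,z_n)$.} Fix $y'\in Y$. For $\zeta\in E$, define $\pi(\zeta)\in E$ by $\langle\pi(\zeta),z\rangle=p(y'+\zeta)(z)$ for all $z\in E$. Up to a constant vector, $\pi(\zeta)$ is the orthogonal projection on $E$ of $\zeta-a(y'+\zeta)$. Writing $\Delta$ for increments between two points of $E$, we get from \eqref{firm} that
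\begin{equation}\label{mono}
\langle\Delta\pi,\Delta\zeta\rangle=\|\Delta\zeta\|^2-\langle\Delta a,\Delta\zeta\rangle\ge\|\Delta\zeta-\Delta a\|^2\ge\|\Delta\pi\|^2 .
\end{equation}
Let $\varphi(u)=n^{-1}\log\sum_{l\le n}e^{n\langle u,z_l\rangle}$, a smooth convex function on $E$ with bounded Hessian. Then $T_n(y'+\zeta)=y'+\tau(\zeta)$, where
\[
\tau(\zeta)=\zeta+t\nabla\varphi(\pi(\zeta))
\]
is Lipschitz. If $\Delta\tau=0$, then $\langle\Delta\pi,\Delta\zeta\rangle\le0$ by convexity of $\varphi$. So $\Delta\pi=0$ by \eqref{mono}, and then $\Delta\zeta=0$. Thus $\tau$ is injective.

Where $\pi$ is differentiable, put $W=D^2\varphi(\pi(\zeta))^{1/2}$. Then
\[
\det D\tau=\det(\mathrm{Id}+tW^2D\pi)=\det(\mathrm{Id}+tW\,D\pi\,W).
\]
By \eqref{mono}, $\langle W\,D\pi\,Wu,u\rangle\ge0$ for all $u$. The last matrix therefore has no singular value below $1$, and $|\det D\tau|\ge1$ almost everywhere.

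\smallskip
\emph{Step 3: conclusion.} Write $y=f_0+w=y'+\zeta$ as in Lemma \ref{split}, and let $\gamma$ be the density of $\zeta$. Since $\nabla\varphi$ is a convex combination of $z_1,\dots,z_n$,
\[
\gamma(\tau(\zeta))\ge\gamma(\zeta)\exp\Big(-t\max_{l\le n}\langle\zeta,z_l\rangle_s-t^2\beta^2/2\Big).
\]
Apply the area formula to $\tau$ on $\{\zeta:y'+\zeta\in B\}$ and integrate over $y'$. As $\langle\zeta,z_l\rangle_s=Z(z_l)$, we obtain
\begin{equation}\label{transport}
\PP(y\in T_n(B))\ge\EE\Big[\mathbf 1_B(y)\exp\big(-t\sup_K|Z|-t^2\beta^2/2\big)\Big].
\end{equation}
The right side does not depend on $n$. By Step 1, for large $n$ the left side is at most $\PP\big(0<d(y,B)\le t\max_K\|z\|_Y\big)$. As $t\to0$ this probability tends to $0$, while the right side of \eqref{transport} tends to $\PP(y\in B)$.
\end{proof}

For $y\in Y$, the saturation set is defined as before, with $p(y)$ in place of $f-A\bmu$.

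\begin{theorem}\label{support}
Let $\lambda>0$.
\begin{enumerate}[label=(\alph*)]
\item Let $V$ be any GSM space. For prevalent $f\in\HH$, some minimizer $\sum\mm_k\nu_k$ of \eqref{crit} over $V$ satisfies $\{k:\mm_k\ne0\}=L$.
\item Let $V=\MM$. For $y$ outside a negligible set, some minimizer $\bmu$ of $F_y$ satisfies $\supp\bmu=L$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), let $X$ range over the spaces $\R^N\nu_k$. In case (b), let it range over the spaces $\mathcal M(S\cap\mathbb B)^N$, with $\mathbb B$ a closed ball of rational center and radius. Let $K_X$ be the image under $A$ of the unit ball of $X$, and let $B=\bigcup_XB_{K_X}$.

In case (b), $B$ is negligible by Theorem \ref{larman}. In case (a), the standard Gaussian vector of the finite-dimensional space $AX$ is a noise adapted to $K_X$. So each $B_{K_X}$ meets $\HH$ in a shy set, and so does $B$.

Let $y\notin B$. If $L$ is empty, the zero measure is the minimizer. Otherwise, consider those $X$ for which $k\in L$, respectively $\mathbb B\cap L\ne\emptyset$. For each of them $\Gamma(y)\cap K_X\neq\emptyset$. Since $y\notin B_{K_X}$, there are $t>0$, an aligned $\bnu\in X$ of norm one and an aligned $\bnu'\in V$ with $a(y)=A(t\bnu+\bnu')$. Then $\bmu_X=t\bnu+\bnu'$ is a minimizer, and $|\bmu_X|\ge t|\bnu|$.

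All minimizers have the same norm. We may thus form a convex combination of the $\bmu_X$ with positive weights, which is again a minimizer. As total variation measures add, it charges every $k\in L$, respectively every $\mathbb B$ that meets $L$. The reverse inclusion holds for all aligned measures.
\end{proof}

\begin{rmk}
If $A$ is injective on $V$, the minimizer is unique, so (a) contains \cite[Theorem 5.1]{BHV}. Without injectivity one cannot ask that every minimizer charge all of $L$, since two generating measures may have the same images under $A$. We do not know whether the conclusion of (b) is prevalent for every continuous kernel.
\end{rmk}

\section{Regular data}

From now on $Y$, $a$, $p$, $\Gamma$, $L$ and $\bg=A^*p(y)$ refer to $V=\MM$.

The next proposition uses a familiar principle: each saturated direction costs one degree of freedom; see \cite{MW,PP} in finite dimension. We apply it through a Gaussian change of variables, in the spirit of Tsirelson's work on estimation over convex sets \cite{Ts}. Sparsity produced by random perturbation also appears, for mixture models, in \cite{Ji}.

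\begin{prop}\label{finite}
Outside a negligible set, $\Gamma(y)$ spans a finite-dimensional space.
\end{prop}

\begin{proof}
The set where $\Gamma(y)$ contains $d$ vectors with Gram determinant at least $1/n$ is closed, so the exceptional set is Borel. We may assume $\dim\HH=\infty$. Let $y=f_0+w$ with $w$ admissible, and let $\Pi_n$ be the orthogonal projection on $\HH_n=\spn(e_1,\dots,e_n)$.

By \eqref{firm}, $a$ is $1$-Lipschitz along $\HH$. By the theorems of Rademacher and Fubini, almost surely all the functions $\HH_n\ni\zeta\mapsto\langle a(y+\zeta),e_i\rangle$ are differentiable at $0$. The Lipschitz bound then shows that the weak limit
\[
M\eta=\lim_{t\to0}\frac{a(y+t\eta)-a(y)}t
\]
exists for all $\eta\in\HH$ and defines a linear contraction. By \eqref{firm}, $\|M\eta\|^2\le\langle M\eta,\eta\rangle$.

Let $\Pi$ be the orthogonal projection on the closed span of $\Gamma(y)$. By \eqref{ray}, $M\Pi=\Pi$. A contraction and its adjoint have the same fixed vectors, so $\Pi M=\Pi$. Hence $\langle M\eta,\eta\rangle\ge\|\Pi\eta\|^2$, and
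\[
\|\eta+\Pi_nM\eta\|^2\ge\|\eta\|^2+2\|\Pi\eta\|^2,\qquad\eta\in\HH_n.
\]
With determinants taken on $\HH_n$, it follows that $J_n=|\det(\mathrm{Id}+\Pi_nM)|$ satisfies
\begin{equation}\label{Jn}
J_n^2\ge\det(\mathrm{Id}+2\Pi_n\Pi)\ge2\tr(\Pi_n\Pi\Pi_n)\longrightarrow2\operatorname{rank}\Pi.
\end{equation}

Now write $y=y'+\zeta$ with $\zeta=\sum_{i\le n}s_i\xi_ie_i$. By \eqref{firm}, the map $\zeta\mapsto\zeta+\Pi_na(y'+\zeta)$ is Lipschitz and injective on $\HH_n$. Its Jacobian is $J_n$, so the area formula yields
\[
\EE\Big[J_n\exp\Big(-\sum_{i\le n}s_i^{-1}\xi_i\langle e_i,a(y)\rangle-\tfrac12|\Pi_na(y)|_s^2\Big)\Big]\le1.
\]
Since $a(y)\in\spn D$, the exponent converges almost surely to the finite number $-Z(a(y))-\frac12|a(y)|_s^2$. By Fatou's lemma $\liminf J_n<\infty$ almost surely, and \eqref{Jn} completes the proof.
\end{proof}

Put $\omega=\lambda/2-|\bg|\ge0$. We call $y$ \emph{regular} if:
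\begin{enumerate}[label=(R\arabic*)]
\item $L=\{x_1,\dots,x_n\}$ is finite, and $F_y$ has a unique minimizer $\bmu=\sum_j\mm_j\delta_{x_j}$, with every $\mm_j\ne0$;
\item $\bg$ is Lipschitz on $S$;
\item if $L\neq\emptyset$, there is $c>0$ such that $\omega(x)\ge c\,d(x,L)^2$ on $S$.
\end{enumerate}

\begin{corollary}\label{R1}
If $A$ is injective on finitely supported measures, then (R1) holds outside a negligible set.
\end{corollary}

\begin{proof}
The vectors $A(\bg(x)\delta_x)$, $x\in L$, are independent and lie in $\mathcal C(y)$. So $L$ is finite outside a negligible set, by Proposition \ref{finite}. Minimizers are supported in $L$ and have the same image, hence they coincide. Now apply Theorem \ref{support}(b).
\end{proof}

Since $S$ has no smooth structure, (R3) cannot be expressed through a Hessian and obtained by transversality. Instead we perturb the certificate to second order at the dipoles.

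\begin{theorem}\label{regular}
Let $A$ be the potential operator and $S$ any compact set. The data that are not regular form a negligible set. In particular, regularity is prevalent in $L^2(Q,\rho)$, and holds almost surely after adding white noise to any $f_0$.
\end{theorem}

\begin{proof}
Lemma \ref{jets} in the Appendix shows that $A$ is injective on finitely supported measures, so Corollary \ref{R1} gives (R1).

Fix an admissible noise $w$. The function $\sum_i|\nabla U_{e_i}|^2$ is locally bounded off $Q$, by Parseval's identity. Hence $\sum s_i\xi_i\nabla U_{e_i}$ converges almost surely in $L^2_{loc}(\R^N\setminus Q)$, and so locally uniformly, to a harmonic field. Thus (R2), which defines an $F_\sigma$ subset of $Y$, holds almost surely at $f_0+w$. It remains to treat (R3).

\smallskip
\emph{Step 1: a family of perturbations.} For $\theta=(x_j,\mm_j)_{j\le n}$ with $x_j\notin Q$, define $b(\theta)\in\HH$ by
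\[
\langle q,b(\theta)\rangle=\sum_j\mm_j\cdot\nabla U_q(x_j),\qquad q\in\HH.
\]
The map $b$ is smooth. Let $\mathcal P_n$ be the set of $\theta$ with distinct $x_j\in S$ and nonzero $\mm_j$. There, $b(\theta)=A(\sum\mm_j\delta_{x_j})$. Differentiation gives
\begin{equation}\label{Db}
\langle q,Db(\theta)\dot\theta\rangle=\sum_j\dot\mm_j\cdot\nabla U_q(x_j)+\sum_jD^2U_q(x_j)(\mm_j,\dot x_j).
\end{equation}
Suppose that $\theta\in\mathcal P_n$ and $Db(\theta)\dot\theta=0$. By Lemma \ref{jets}, $\dot\mm_j=0$, and the symmetric part of $\mm_j\otimes\dot x_j$ is orthogonal to all traceless symmetric matrices. So the form $(\mm_j\cdot u)(\dot x_j\cdot u)$ is a multiple of $|u|^2$. It vanishes on $\mm_j^\perp\ne\{0\}$, so it is zero and $\dot x_j=0$. Thus $Db$ is injective on $\mathcal P_n$.

Fix $\theta_0\in\mathcal P_n$ and a homogeneous harmonic polynomial $P$ of degree $3$. At $\theta_0$, the map of Lemma \ref{jets} is onto a finite-dimensional space, so it is already onto from $\HH_\ell=\spn(e_1,\dots,e_\ell)$ for some $\ell$. It then has a right inverse that is smooth in $\theta$ near $\theta_0$. We obtain a closed ball $\Theta$ centered at $\theta_0$ and a smooth map $q:\Theta\to\HH_\ell$ such that
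\begin{equation}\label{cubic}
U_{q(\theta)}(x_j+u)=P(u)+O(|u|^4),\qquad j=1,\dots,n.
\end{equation}
By \eqref{Db}, $q(\theta)$ is orthogonal to the range of $Db(\theta)$. Shrinking $\Theta$, we find $c_1,C_1>0$ such that, for $\theta,\theta'\in\Theta$,
\begin{equation}\label{two}
\|b(\theta')-b(\theta)\|^2\ge c_1|\theta'-\theta|^2,\qquad
|\langle q(\theta),b(\theta')-b(\theta)\rangle|\le C_1|\theta'-\theta|^2.
\end{equation}

\smallskip
\emph{Step 2: a null set.} On the closed set $a^{-1}(b(\Theta))$, the equation $a(y)=b(\theta(y))$ defines a continuous map $\theta(y)$, which is Lipschitz along $\HH$. Let $B$ consist of those $y$ in this set for which
\begin{equation}\label{exit}
\|p(y)+tq(\theta(y))\|_Y>\lambda/2\qquad\text{for all }t>0.
\end{equation}
By convexity it is enough to test rational $t$, so $B$ is Borel.

We claim that $y'=y+tq(\theta(y))\notin B$ when $y\in B$ and $0<t<c_1/C_1$. Otherwise \eqref{firm} and \eqref{two} give
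\[
c_1|\theta(y')-\theta(y)|^2\le tC_1|\theta(y')-\theta(y)|^2.
\]
Then $a(y')=a(y)$ and $p(y')=p(y)+tq(\theta(y))$, so \eqref{exit} contradicts \eqref{CP}.

Now fix $y_0\in Y$ and a compact set $\Sigma\subset\{\zeta\in\HH_\ell:y_0+\zeta\in B\}$. The map $\zeta\mapsto q(\theta(y_0+\zeta))$ is bounded and Lipschitz on $\Sigma$, say with constant $C$. For small $t$, the image of $\Sigma$ under $\zeta\mapsto\zeta+tq(\theta(y_0+\zeta))$ has Lebesgue measure at least $(1-Ct)^\ell|\Sigma|$. By the claim, it lies in $\{0<d(\cdot,\Sigma)\le Ct\}$, whose measure tends to $0$ with $t$. So $|\Sigma|=0$. By inner regularity and Fubini's theorem, $\PP(f_0+w\in B)=0$ for all $f_0$.

\smallskip
\emph{Step 3: covering the failures of (R3).} For each $n$ and each $P$ in a countable dense set of homogeneous harmonic cubics, cover $\mathcal P_n$ by countably many balls $\Theta$ as above. This gives countably many sets $B$. We show that one of them contains any given $y$ that satisfies (R1) but not (R3).

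By compactness, there are an index $j$ and nonzero $u_k\to0$ such that
\[
x_j+u_k\in S,\qquad\omega(x_j+u_k)=o(|u_k|^2),\qquad u_k/|u_k|\to\hat u.
\]
Some $P$ satisfies $\mm_j\cdot\nabla P(\hat u)>0$. Indeed, let $\chi$ be a complex coordinate on a plane containing $\mm_j$ and $\hat u$, and take $P=\operatorname{Re}(\alpha\chi^3)$. Then $\mm_j\cdot\nabla P(\hat u)=3\operatorname{Re}\big(\alpha\chi(\hat u)^2\chi(\mm_j)\big)$ is positive for a suitable $\alpha\in\mathbb C$. The condition is open, so we may take $P$ in our countable set.

Choose a corresponding $\Theta$ that contains the parameter $\theta$ of $\bmu$. Since $\bg(x_j)=\frac\lambda2\mm_j/|\mm_j|$, it follows from \eqref{cubic} that at the point $x_j+u_k$
\[
|\bg+t\nabla U_{q(\theta)}|\ge|\bg|+t\frac{\bg}{|\bg|}\cdot\nabla U_{q(\theta)}
=\frac\lambda2+|u_k|^2\Big(t\,\frac{\mm_j}{|\mm_j|}\cdot\nabla P(\hat u)+o(1)\Big).
\]
For each $t>0$ this exceeds $\lambda/2$ when $k$ is large. So \eqref{exit} holds and $y\in B$.
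\end{proof}

\section{Convergence rates for the support}

We write $d_H$ for the Hausdorff distance, with $d_H(\emptyset,\emptyset)=0$. Property (R1) alone gives convergence, by the argument of \cite[Proposition 5.4]{BHV}.

\begin{corollary}
Let $A$ be injective on finitely supported measures. For $y$ outside a negligible set, the following holds. If $V_l$ are GSM spaces of mesh at most $h_l\to0$ and $\bmu_l$ minimizes $F_y$ over $V_l$, then $d_H(\supp\bmu_l,\supp\bmu)\to0$.
\end{corollary}

\begin{proof}
Assume (R1). If $\bmu=0$, every $\bmu_l$ vanishes. In general, the measures $\sum_k\bmu(E_k)\nu_k\in V_l$ have norm at most $\|\bmu\|_{TV}$ and tend weak-star to $\bmu$. So $(\bmu_l)$ is a minimizing sequence, and it tends weak-star to $\bmu$ by \eqref{coerc} and uniqueness. Hence each neighborhood of an $x_j$ eventually meets $\supp\bmu_l$. Also, $\bg_l=A^*(y-A\bmu_l)$ tends to $\bg$ uniformly. By \eqref{CP}, $\supp\bmu_l$ lies within $h_l$ of $\{|\bg_l|\ge\lambda/2\}$, hence eventually in any neighborhood of $L=\supp\bmu$.
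\end{proof}

Let $\|\cdot\|_{BL}$ be the norm on measures obtained by testing against functions on $S$ that are bounded by $1$ and $1$-Lipschitz. Convergence in this norm of both $\bmu_l$ and $|\bmu_l|$ is the $R$-convergence of \cite{BHV}. For regular $y$ with $L\neq\emptyset$ and a GSM space $V$, put
\[
\varepsilon_V=\max_j\ \inf_{k\in I}\int\big(\omega(x)+|x-x_j|^2\big)\,d\nu_k(x).
\]
The case $L=\emptyset$ is trivial, since all minimizers for nearby data then vanish.

\begin{theorem}\label{rate}
Let $A$ be the potential operator, and let $y$ be regular with minimizer $\bmu\neq0$. There are $C,h_0>0$ with the following property. Let $V$ be a GSM space of mesh at most $h>0$, let $\eta\in\HH$ satisfy $h+\|\eta\|\le h_0$, and let $\tmu$ minimize $F_{y+\eta}$ over $V$. Then $\varepsilon_V\le Ch$, and
\begin{equation}\label{main}
d_H(\supp\tmu,\supp\bmu)+\|\tmu-\bmu\|_{BL}+\big\||\tmu|-|\bmu|\big\|_{BL}\le C\big(\varepsilon_V^{1/2}+h+\|\eta\|\big).
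\end{equation}
In particular, the left side is $O(h^{1/2}+\|\eta\|)$.
\end{theorem}

\begin{proof}
Constants below do not depend on $V$, $h$ or $\eta$. Since $\omega$ is Lipschitz and $\omega(x_j)=0$, the cell containing $x_j$ gives $\varepsilon_V\le Ch$. Put $\delta=\varepsilon_V^{1/2}+h+\|\eta\|$, and choose $k_j$ with $\int(\omega+|x-x_j|^2)\,d\nu_{k_j}\le\delta^2$.

For every unit vector $\bu$, we have on $S$
\begin{equation}\label{square}
\lambda-2\bu\cdot\bg=\frac2\lambda\Big(\big|\bg-\tfrac\lambda2\bu\big|^2+\frac{\lambda^2}4-|\bg|^2\Big),\qquad
\frac\lambda2\,\omega\le\frac{\lambda^2}4-|\bg|^2\le\lambda\omega.
\end{equation}
Let $\bu_j=\mm_j/|\mm_j|$, so that $\bg(x_j)=\frac\lambda2\bu_j$. By \eqref{square} and (R2),
\begin{equation}\label{cell}
\int(\lambda-2\bu_j\cdot\bg)\,d\nu_{k_j}\le C\delta^2.
\end{equation}

\smallskip
\emph{Step 1: an energy estimate.} The measure $\bnu=\sum\mm_j\nu_{k_j}\in V$ satisfies $\|A(\bnu-\bmu)\|\le C\delta$, since the kernel is Lipschitz. By \eqref{gap} and \eqref{cell}, $F_y(\bnu)-F_y(\bmu)\le C\delta^2$. From $F_{y+\eta}(\tmu)\le F_{y+\eta}(\bnu)$ we deduce
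\[
F_y(\tmu)-F_y(\bmu)\le C\delta^2+2\delta\|A(\tmu-\bmu)\|.
\]
Write $d\tmu=\tilde\bu\,d|\tmu|$. Using \eqref{gap} and \eqref{square} on the left side, we get
\begin{equation}\label{energy}
\|A(\tmu-\bmu)\|^2+\int\Big(\omega+\big|\bg-\tfrac\lambda2\tilde\bu\big|^2\Big)\,d|\tmu|\le C\delta^2.
\end{equation}

\smallskip
\emph{Step 2: convergence of the measures.} Partition $S$ into Borel sets $S_j$ on which $x_j$ is a nearest point of $L$. By \eqref{energy}, (R2) and (R3),
\begin{equation}\label{moment}
\sum_j\int_{S_j}\big(|x-x_j|^2+|\tilde\bu-\bu_j|^2\big)\,d|\tmu|\le C\delta^2.
\end{equation}
Let $c_j=|\tmu|(S_j)$ and $\bmu'=\sum c_j\bu_j\delta_{x_j}$. The norm of $\tmu$ is bounded, by \eqref{coerc}. So \eqref{moment} and the Cauchy--Schwarz inequality give
\[
\|\tmu-\bmu'\|_{BL}+\big\||\tmu|-|\bmu'|\big\|_{BL}\le C\delta.
\]
With \eqref{energy}, this implies $\|A(\bmu'-\bmu)\|\le C\delta$. The vectors $A(\bu_j\delta_{x_j})$ are independent, hence $\big|c_j-|\mm_j|\big|\le C\delta$. This bounds the last two terms on the left of \eqref{main}.

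For small $h_0$ we also have $c_j\ge|\mm_j|/2$. Then \eqref{moment} shows that each $x_j$ is within $C\delta$ of $\supp\tmu$.

\smallskip
\emph{Step 3: no part of the support is far from $L$.} The certificate of $\tmu$ is $\bg+\bpsi$, where $\bpsi=A^*(\eta+A\bmu-A\tmu)$. By \eqref{energy}, the supremum and the Lipschitz constant of $\bpsi$ are at most $C\delta$. By \eqref{CP} in $V$, $|\int(\bg+\bpsi)\,d\nu_k|\le\lambda/2$ for all $k$, with equality if $\tmu$ charges $\nu_k$.

For $k=k_j$, this inequality and \eqref{cell} give $\bu_j\cdot\int\bpsi\,d\nu_{k_j}\le C\delta^2$. The integral differs from $\bpsi(x_j)$ by at most $C\delta^2$, so
\begin{equation}\label{onesided}
\bg(x_j)\cdot\bpsi(x_j)\le C\delta^2.
\end{equation}
If $\tmu$ charges $\nu_k$, some $x\in\supp\nu_k$ has $|\bg(x)+\bpsi(x)|\ge\lambda/2$. Let $x\in S_j$. By (R3), \eqref{square} and \eqref{onesided},
\[
\tfrac{c\lambda}2|x-x_j|^2\le\tfrac{\lambda^2}4-|\bg(x)|^2\le2\bg(x)\cdot\bpsi(x)+|\bpsi(x)|^2\le C\delta^2+C\delta|x-x_j|.
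\]
Hence $|x-x_j|\le C\delta$. As $\diam\supp\nu_k\le h\le\delta$, the whole of $\supp\tmu$ lies within $C\delta$ of $L$.
\end{proof}

\begin{rmk}\label{fitted}
Grids fitted to $S$ converge faster. Let $f\in\HH$ be regular, so that $\omega$ extends smoothly near each $x_j$. If $x_j$ lies in a $C^2$ submanifold without boundary contained in $S$, then $\omega\le C|x-x_j|^2$ on that submanifold near $x_j$. So $\varepsilon_V=O(h^2)$, and the rate in \eqref{main} is $h+\|\eta\|$, when $V$ is generated by Dirac masses on a finite set that is:
\begin{itemize}
\item $h$-dense in every face of $S$, if $S$ is a convex polytope of any dimension; or
\item $h$-dense in $S$ and in $\partial S$, if $S$ is the closure of a $C^2$ domain.
\end{itemize}
Here $h$-dense in a set means that every point of the set is within $h$ of a grid point belonging to that set.
\end{rmk}

For general GSM spaces, the square root is the correct order.

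\begin{prop}\label{sharp}
Let $A$ be the potential operator, $S$ the closed unit ball, and $f\in\HH$ regular with minimizer $\bmu\ne0$. Let $h_l\le1/2$ decrease to $0$. There are $c'>0$ and nested finite-dimensional GSM spaces $V_l$ of mesh at most $4h_l$ whose minimizers satisfy, for large $l$,
\[
d_H(\supp\bmu_l,\supp\bmu)\ge c'h_l^{1/2},\qquad\big\||\bmu_l|-|\bmu|\big\|_{BL}\ge c'h_l^{1/2}.
\]
\end{prop}

\begin{proof}
As $\bg$ is harmonic, $\omega$ is superharmonic in the ball. It is nonnegative and has finitely many zeros, so it is positive inside. Comparison with a radial harmonic function on $\{1/2<|x|<1\}$ gives $\omega(x)\ge c_0(1-|x|)$ with $c_0>0$. In particular $L\subset\partial S$.

Let $\kappa\in(0,1)$ be less than half the distance between any two points of $L$. For each $i$, take a finite $h_i$-dense subset of $\{|x|\le1-h_i\}$. Add to it, for each $j$, one point of $\partial S$ at distance $\kappa h_i^{1/2}$ from $x_j$. Let $V_l$ be generated by the Dirac masses at all the points chosen for $i\le l$. Their Voronoi cells in $S$ have diameter at most $4h_l$.

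As in Remark \ref{fitted}, $\omega\le C|x-x_j|^2$ on $\partial S$, so $\varepsilon_{V_l}\le C\kappa^2h_l$. At interior grid points $\omega\ge c_0h_l$. Hence \eqref{energy} gives
\[
|\bmu_l|(S\setminus\partial S)\le C(\kappa^2+h_l),
\]
with $C$ independent of $\kappa$. Also $\|\bmu_l\|_{TV}\to\|\bmu\|_{TV}$. If $\kappa$ is small enough, it follows that $|\bmu_l|(\partial S)\ge\|\bmu\|_{TV}/2$ for large $l$. Every grid point on $\partial S$ is at distance at least $\kappa h_l^{1/2}$ from $L$. This proves the first bound, and testing against $\min\{1,d(\cdot,L)\}$ proves the second.
\end{proof}

\begin{rmk}
An exceptional set of data is unavoidable. Let $S$ be the unit ball and $\rho$ the surface measure on a larger concentric sphere. A suitable multiple $q$ of the spherical harmonic $(v\cdot x)^2-|x|^2/N$ satisfies $A^*q\equiv\frac\lambda2v$. Take $f=q+A(v\delta_0)$. By \eqref{CP} and the mean value property, $v\sigma$ is a minimizer for every rotation invariant probability measure $\sigma$ on $S$. Point grids containing the origin thus have a minimizer with support $\{0\}$, while spaces of piecewise constant densities have one with support $S$, however fine the mesh.
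\end{rmk}

\appendix
\section{}

\begin{lemma}\label{jets}
Assume (U), and let $x_1,\dots,x_n\in S$ be distinct. The map sending $q\in L^2(Q,\rho)$ to the Taylor polynomials of order $3$ of $U_q(x_j+\cdot)$, $j\le n$, is onto the space of $n$-tuples of harmonic polynomials of degree at most $3$.
\end{lemma}

\begin{proof}
A linear form on that space can be written $(H_j)\mapsto\sum_jP_j(\partial)H_j(0)$, with polynomials $P_j$ of degree at most $3$. Suppose that it vanishes on the range of the map, and put
\[
u=\sum_jP_j(-\partial)\,\partial_v\mathcal G(\cdot-x_j).
\]
Then $\int uq\,d\rho=0$ for all $q$, so $u=0$ on $Q$. The function $u$ is harmonic off the $x_j$ and tends to zero at infinity, so it vanishes off the $x_j$ by (U). As a distribution, it is therefore of the form $\sum_jR_j(\partial)\delta_{x_j}$. Applying the Laplacian, we obtain the polynomial identities
\[
(v\cdot\xi)\,P_j(-\xi)=|\xi|^2R_j(\xi).
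\]
The polynomial $v\cdot\xi$ is prime and does not divide $|\xi|^2$, since $N\ge2$. So it divides $R_j$, and $|\xi|^2$ divides $P_j$. Thus $P_j(\partial)$ annihilates harmonic polynomials, and the linear form is zero.
\end{proof}

\end{document}
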